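# Market-making against traders who can wait: a logarithmic law for the cost of inventory risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a market-making model à la Avellaneda and Stoikov in which the market-takers choose when to trade. Each taker wants one unit, has a private valuation which follows a Brownian motion, and leaves at a common rate $\rho$. Initial valuations arrive with intensity $Ak\mathrm e^{-kv}\mathrm dv$. The market-maker commits to a quoting policy and selects the equilibrium. For a long horizon and then a large $A$, we obtain her optimal cost of inventory risk in closed form, to leading order. At fixed risk aversion this cost is equivalent to $\frac{\rho}{2\pi k}\log A$, whereas it is of order $\sqrt A$ against passive takers. In this regime, no incentive-compatible trading mechanism improves on posted quotes at leading order.

## 1 Introduction

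A market-maker earns a spread for standing ready to trade, and pays for it by carrying the difference between her purchases and her sales. Since Ho and Stoll [15] and Avellaneda and Stoikov [1], the standard way to limit this inventory is to skew the quotes. Suppose that a quote at distance $\delta$ from the mid-price is hit with intensity $\lambda\mathrm e^{1-k\delta}$, and that an inventory $q$ costs $\phi q^2$ per unit of time. For large $\lambda$, the spectral analysis of Guéant, Lehalle and Fernandez-Tapia [14] gives a long-run profit rate close to $2\lambda/k-\sqrt{\lambda\phi/k}$. The second term is the cost of inventory risk.

This computation treats the clients as passive. Yet the optimal skew is of order $\lambda^{-1/4}$ and reverts within a time of order $\lambda^{-1/2}$, so in a liquid market even a slightly patient client has a reason to wait. Baldacci, Bergault and Possamaï [2] raised the problem of market-making against many strategic takers, and proved existence for a mean-field formulation. In their model the takers' problem does not depend on the market-maker's quotes. They leave this dependence open, together with common noise, and expect the resulting problem to be numerically intractable.

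Two-way interactions have since been studied between a broker and a mean field of informed traders by Bergault and Sánchez-Betancourt [5], and between an informed trader and a market-maker with linear quotes in [21]. Forward-looking customers are also a classical subject in pricing, see Board and Skrzypacz [6], and Garrett [13] for changing valuations. Closest to us, Chen and Hu [9] consider an intermediary facing Poisson flows of strategic buyers and sellers. They show that fixed prices, adjusted for waiting costs, are asymptotically optimal. That is a statement about the first-order profit, while the cost of inventory risk is the next term. Che and Choi [8] find the optimal mechanism for buyers with constant valuations and an exogenous random supply. To our knowledge, the optimal cost of inventory risk against takers who time their trades has not been determined.

We determine it here. As in [2], each taker has a private fair price driven by a signal. Unlike in [2], he trades a single unit, he trades it with the market-maker, and he solves an optimal stopping problem against her future quotes. The trade history is therefore a common noise for all takers. We prove three results.

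1. Any pair of trade intensities, bounded above and away from zero, is produced by explicit quotes in an exact equilibrium of the takers' game (Theorem 3.1).
2. For a long horizon and a liquid market, the smallest cost of inventory risk under commitment is equivalent to a one-dimensional integral. This holds for risk aversions ranging from order $1/A$ to order one (Theorem 3.3).
3. At fixed risk aversion the cost is equivalent to $\rho\log A/(2\pi k)$. The constant depends neither on the risk aversion nor on the volatility of the signals, and no incentive-compatible mechanism can lower it (Corollary 3.4).

In a liquid market, a market-maker who can commit is thus much better off with strategic takers than with passive takers having the same static demand curve.

Several tools are borrowed. The revenue identity is that of Myerson [18]. The passage from intensities to thresholds adapts the link between inverse first-passage problems and optimal stopping due to Ekström and Janson [11]. The passage from thresholds to prices follows Bank and El Karoui [3] and Kruse and Strack [16]. The final integral comes from a Wiener–Hopf computation of the kind used by Yovits and Jackson [20]. Our waiting takers form a strategic version of the latent order book of Donier, Bonart, Mastromatteo and Bouchaud [10], and related logarithms appear for reaction fronts [4] and in online allocation [7]. The new steps are a sharp estimate of the cost of a rough order flow, and a matching lower bound for all mechanisms.

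Section 2 presents the game and Section 3 the results. The proofs are in the appendices.

**Notations.** We write $x_\pm$ for the positive and negative parts of $x$, $[x]_B$ for its projection on $[-B,B]$, $\check f(t):=f(-t)$, and $*$ for convolution in time. The norm $\|\cdot\|_p$ is that of $L^p$, for functions or for random variables. A payoff received at an infinite time is zero.

## 2 One market-maker facing a flow of strategic market-takers

### 2.1 Framework

We fix a horizon $T$ and positive constants $A,k,\rho,\eta,\phi$. The mid-price $S$ is a Brownian motion with constant volatility. A market-taker is a tuple $i=(\varsigma,s,v,\xi,\zeta)$, where

- $\varsigma=1$ for a buyer and $\varsigma=-1$ for a seller;
- $s\in(0,T]$ is his arrival time and $v\in\mathbb R$ his initial valuation;
- $\xi$ is his signal, a Brownian motion with volatility $\eta$;
- $\zeta$ is his lifetime, an independent exponential variable of rate $\rho$, which he does not know in advance.

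The population $\Pi$ is a Poisson process independent of $S$. On each side, its intensity $\nu$ is the product of $Ak\mathrm e^{-kv}\mathrm ds\,\mathrm dv$ and the law of $(\xi,\zeta)$.

A taker's fair price is $S_t+\varsigma V_t$, where $V_t:=v+\xi_{t-s}$. The market-maker quotes $S_t+\delta^a_t$ and $S_t-\delta^b_t$. A taker who trades at $t$ gains $V_t-\delta_t$, where $\delta$ is the quote on his side. We assume throughout that
$$\theta:=\sqrt{2\rho}/\eta>k,\tag{2.1}$$
which is the condition for constant quotes to generate a finite long-run trading rate.

### 2.2 The problem of the market-takers

The public history consists of $S$ and the numbers $N^a,N^b$ of trades at the ask and at the bid. Arrivals, valuations and departures are private. The quotes are predictable, that is, measurable functions of the history strictly before the current time.

A strategy assigns to each $(\varsigma,s,v)$ a planned time $\tau\in[s,T]\cup\{\infty\}$. The event $\{\tau\le t\}$ must be determined by the taker's signal up to $t$ and by the history strictly before $t$. He trades at $\tau$ if $\tau<s+\zeta$.

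The history is built recursively. One computes the trading times of the remaining takers as if no further trade took place, executes the earliest ones, and starts again. A strategy is admissible if, for each history, the takers who would trade form a set of finite $\nu$-measure, and if the total number of trades is integrable.

Until he trades, a taker has no effect on the history. Moreover, seen from a point of a Poisson process, the other points have the law of the whole process. His expected gain from any $\tau$ is therefore exactly
$$\mathbb E\big[\mathrm e^{-\rho(\tau-s)}(V_\tau-\delta_\tau)\big],\tag{2.2}$$
where the history has its unconditional law and is independent of $\xi$. No mean-field approximation is involved.

### 2.3 The problem of the market-maker and definition of equilibria

**Definition 2.1.** An equilibrium consists of quotes and of an admissible strategy which maximises (2.2) for every $(\varsigma,s,v)$. We require the sum of $|V_\tau|+|\delta_\tau|$ over all trades to be integrable.

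Let $q:=N^b-N^a$. Once the martingale part of her wealth is removed, as in [2], the market-maker's criterion is
$$J:=\mathbb E\bigg[\int_0^T\delta^a_t\mathrm dN^a_t+\int_0^T\delta^b_t\mathrm dN^b_t-\phi\int_0^Tq_t^2\mathrm dt\bigg].$$
The variance of $S$ is included in $\phi$. She maximises $J$ over all equilibria, so she commits to her quotes and selects the takers' equilibrium. We set
$$\lambda:=\frac{A\mathrm e^{-1-k/\theta}}{1-k/\theta},\qquad \mathcal R_T:=\frac{2\lambda}{k}-\frac1T\sup J.$$
Lemmas A.2 and C.1 show that $\mathcal R_T\ge0$, and that $\mathcal R_T\to0$ as $T\to\infty$ when $\phi=0$. We therefore call $\mathcal R_T$ the *cost of inventory risk*.

### 2.4 Two benchmarks

Against a constant quote $\delta$ and with no horizon, a taker trades when $V$ reaches $\delta+1/\theta$, and the stationary trading rate is $\lambda\mathrm e^{1-k\delta}$. The first benchmark is the passive model with this demand curve, whose cost is $\sqrt{\lambda\phi/k}$ to leading order.

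The second benchmark lets the market-maker use any trading protocol.

**Definition 2.2.** A mechanism assigns to each taker a planned time in $[s,T]\cup\{\infty\}$ and a payment, as measurable functions of his own data, of the other takers and of $S$. We require that:

1. his planned time does not depend on $\zeta$ and, all other data being fixed, is a stopping time of his own signal;
2. on each side, the expected gain $\Upsilon(s,v)$ and the probability of trading $\varpi(s,v)$ satisfy
$$\Upsilon\ge0,\qquad \Upsilon(s,v')\ge\Upsilon(s,v)+(v'-v)\varpi(s,v);$$
3. the number of trades, the sum of $|V_\tau|$ over trades and the sum of the absolute payments are integrable.

The second condition says that a taker gains neither by abstaining nor by imitating another initial valuation. We define $J$ with the payments in place of the spreads, and $\mathcal R_T^{\rm mech}$ accordingly. Every equilibrium is a mechanism, so $\mathcal R^{\rm mech}_T\le\mathcal R_T$.

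## 3 Solving the market-maker's problem

### 3.1 From intensities to quotes

Let $\mu$ be the intensity that the market-maker wants on one side. For each path of $\mu$, define
$$m(t,x):=\sup_{\sigma\le t}\mathbb E^\xi\int_0^\sigma\mathrm e^{-\rho r}\big(A\mathrm e^{-k(x+\xi_r)}-\mu_{t-r}\big)\mathrm dr,\qquad \ell_t:=\inf\{x:m(t,x)=0\},\tag{3.1}$$
where $\sigma$ ranges over the stopping times of $\xi$. Set also
$$\tilde\delta_t:=\mathbb E^{\xi,\zeta}\Big[\inf_{0\le r\le\zeta\wedge(T-t)}(\ell_{t+r}-\xi_r)\Big].\tag{3.2}$$
The threshold $\ell_t$ depends only on the past of $\mu$, while $\tilde\delta_t$ depends on its future as well.

**Theorem 3.1.** *Let $\mu^a,\mu^b$ be predictable functions of the history, bounded above and away from zero. Let each taker plan to trade at the first time $t\le T$ at which $V_t\ge\ell_t$. Let $\delta$ be the predictable projection of $\tilde\delta$ under the resulting law of the history. This is an equilibrium, in which $N^a$ and $N^b$ have intensities $\mu^a$ and $\mu^b$.*

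With passive takers, the intensity $\lambda(1+u_t)$ requires $k\delta_t\approx1-u_t$. With strategic takers, the quote depends on past and expected future flows through the modified Bessel function $K_0$.

**Proposition 3.2.** *In Theorem 3.1, let $\mu=\lambda(1+u)$ with $|u|\le\varepsilon$, and let $(\mathcal F_t)$ be the filtration of the history. There is $C>0$ such that, as $\varepsilon\to0$, uniformly in $A,T,t$ and $u$,*
$$k\delta_t=1-\frac\rho\pi\,\mathbb E\bigg[\int_0^TK_0(\rho|t-r|)u_r\mathrm dr\,\bigg|\,\mathcal F_{t-}\bigg]+o(\varepsilon)+O\big(\mathrm e^{-\min(t,T-t)/C}\big).$$

### 3.2 Main results

Let $\Omega:=2\sqrt{k\lambda\phi}$, the rate at which the inventory reverts in the passive model, and
$$\mathcal C:=\frac{\Omega^2}{2\pi k}\int_0^\infty\log\bigg(1+\frac{\omega^2}{\Omega^2\sqrt{1+\omega^2/\rho^2}}\bigg)\frac{\mathrm d\omega}{\omega^2}.\tag{3.3}$$

**Theorem 3.3.** *Fix $k,\rho,\eta$ satisfying (2.1). Let $A\to\infty$, with $\phi=\phi(A)$ bounded above and $A\phi$ bounded away from zero.*

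*(i) We have $\limsup_{T\to\infty}|\mathcal R_T/\mathcal C-1|\longrightarrow0$.*

*(ii) If $A\phi\to\infty$, the same holds for $\mathcal R_T^{\rm mech}$, and $\mathcal C=\frac{\rho}{2\pi k}\log(A\phi)+O(1)$.*

**Corollary 3.4.** *Fix also $\phi>0$. When $T\to\infty$ and then $A\to\infty$, both $\mathcal R_T$ and $\mathcal R^{\rm mech}_T$ are equivalent to*
$$\frac{\rho}{2\pi k}\log A.$$
*For small $\varepsilon>0$, this cost is attained up to a factor $1+O(\varepsilon)$ by the equilibrium of Theorem 3.1 with*
$$\mu^a_t=\lambda(1+\varepsilon\operatorname{sgn}q_{t-}),\qquad\mu^b_t=\lambda(1-\varepsilon\operatorname{sgn}q_{t-}).$$
*In this equilibrium $\mathbb E[q_t^2]=O(\varepsilon^{-2})$, uniformly in $t$ and $A$.*

**Remark 3.5.** For fixed $\Omega$, the integral (3.3) increases with $\rho$. As $\rho\to\infty$ it tends to the passive cost $\Omega/(2k)=\sqrt{\lambda\phi/k}$.

The logarithm has a simple origin. Modulating the order flow at a frequency $\omega\gg\rho$ is cheaper than in the passive model by a factor $\rho/\omega$, because takers are only delayed or hurried and are seldom lost. The order imbalance is a random walk, so every dyadic band of frequencies then costs the same amount to absorb.

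## 4 Conclusion

Letting the takers respond to the quotes, with the trade history as common noise, leaves a tractable problem when they form a Poisson population of one-time traders. Under commitment, the waiting takers absorb almost all of the order imbalance, and the square-root cost of the classical theory becomes logarithmic.

We do not claim that the takers' equilibrium is unique for given quotes. Our takers also differ from those of [2], since they hold no inventory and have no permanent impact on the mid-price. Repeated trading, signals with jumps and the absence of commitment remain open.

## Appendix A. Preliminary results

We choose units such that $k=\rho=1$. This turns $\lambda,\phi,\Omega,\mathcal R_T$ into $\lambda/\rho,\ k\phi/\rho,\ \Omega/\rho,\ k\mathcal R_T/\rho$. Now $\theta>1$ and $\eta^2=2/\theta^2$. Set
$$c:=1-\frac1\theta,\quad \ell^\star:=1+\frac1\theta,\quad \psi(x):=\mathrm e^{-x}-1+x,\quad g(t):=\frac{\mathrm e^{-t}}{\sqrt{\pi t}}\mathbf 1_{t>0}.$$
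The initial values of $X:=V-\ell^\star$ arrive with intensity $c\lambda\mathrm e^{-x}\mathrm dx$. The probability density $g$ has Laplace transform $(1+z)^{-1/2}$, so $g*g(t)=\mathrm e^{-t}\mathbf 1_{t>0}$. Also,
$$\|g-g(\cdot-s)\|_1\le C\min(1,\sqrt s).\tag{A.1}$$
Constants $C$ depend only on $\theta$ and on kernels declared fixed.

We use Mecke's formula [17, Chapter 4],
$$\mathbb E\sum_{i\in\Pi}F(i,\Pi\setminus\{i\})=\int\mathbb EF(i,\Pi)\,\nu(\mathrm di),$$
and its analogue for tuples of distinct points.

**Lemma A.1.** *Consider an admissible strategy. Let $\Pi_t$ be the set of takers who have traded by time $t$, and $\mathcal G_t:=\sigma(S,\Pi_t)$. Let $\mathcal E_t$ be the set of all tuples that would have traded by $t$, given the history.*

*(i) Given $\mathcal G_t$, the process $\Pi\setminus\Pi_t$ is Poisson with intensity $\nu$ restricted to the complement of $\mathcal E_t$.*

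*(ii) If $F_t(i)\ge0$ is predictable in the history, then $\mathbb E\sum_{i\in\Pi_T}F_{\tau_i}(i)=\mathbb E\int_{\mathcal E_T}F_{\tau_i}(i)\nu(\mathrm di)$.*

*Proof.* Fix $S$. A finite subset $I$ of $\Pi$ equals $\Pi_t$ exactly when two conditions hold: all its members trade by $t$ in the market made of $I$ alone, and $\Pi\setminus I$ misses the set $\mathcal E_t$ of that market. By Mecke's formula for tuples, given $\Pi_t=I$, the rest is a Poisson process conditioned to miss $\mathcal E_t$. This is (i). Removing $i$ does not change the history before $\tau_i$, so (ii) is Mecke's formula. ∎

Let $D(x):=\psi(\theta x_-)/\theta\le\theta x_-^2/2$ and $U(x):=x+1/\theta+D(x)$. Then $U$ is $C^1$, it equals $\mathrm e^{\theta x}/\theta$ on $\mathbb R_-$, and $\int U(x)c\lambda\mathrm e^{-x}\mathrm dx=\lambda$. Index $X$ by the taker's age. For any stopping time $\sigma$, Itô's formula gives
$$R:=U(X_0)-\mathbb E\big[\mathrm e^{-\sigma}(X_\sigma+1/\theta)\big]=\mathbb E\bigg[\mathrm e^{-\sigma}D(X_\sigma)+\int_0^\sigma\mathrm e^{-r}(X_r+1/\theta)\mathbf 1_{X_r>0}\mathrm dr\bigg].\tag{A.2}$$
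We call $R$ the regret of $\sigma$. Since $X+1/\theta=V-1$, the total regret of a mechanism is
$$\mathsf R:=2\lambda T-\mathbb E\sum_{\rm trades}(V_{\tau_i}-1).$$

**Lemma A.2.** *(i) Every mechanism satisfies $2\lambda T-J\ge\mathsf R+\phi\,\mathbb E\int_0^Tq_t^2\mathrm dt$, with equality if $\Upsilon(s,-\infty)=0$ for all $s$.*

*(ii) Let $\sigma_0:=\inf\{r:X_r\ge0\}$ and $0<\Delta\le\varepsilon\le1$. Call a taker displaced if $\sigma_0<\zeta$ and either $\sigma\ge\zeta$ or $|\sigma-\sigma_0|>\Delta$. This event has probability at most $C\varepsilon\,\mathbb P(\sigma_0<\zeta)+CR/(\varepsilon^2\Delta)$.*

*Proof.* (i) The function $\Upsilon(s,\cdot)$ is convex with subgradient $\varpi(s,\cdot)$, so $\Upsilon(s,v)=\Upsilon(s,-\infty)+\int_{-\infty}^v\varpi(s,x)\mathrm dx$. Integrating against $A\mathrm e^{-v}$, the takers' total expected gain is at least the expected number of trades. Subtracting this gain from $\mathbb E\sum V_{\tau_i}$ gives the claim.

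(ii) The event is contained in the union of
$$\{\sigma_0<\zeta\le\sigma_0+\Delta\},\qquad\{\sigma_0+\Delta<\sigma\wedge\zeta\},\qquad\{\sigma+\Delta<\sigma_0<\zeta\}.$$
The first has probability at most $\Delta\,\mathbb P(\sigma_0<\zeta)$.

For the second, the arcsine law shows that $X$ is positive for a time at least $\varepsilon^2\Delta$ during $[\sigma_0,\sigma_0+\Delta]$, except with conditional probability at most $\varepsilon$. Apply Markov's inequality to the integral in (A.2).

For the third, let $d:=-X_\sigma$. If $d\ge\varepsilon\sqrt\Delta$, then $D(X_\sigma)\ge\varepsilon^2\Delta/C$ and Markov's inequality applies again. Otherwise, given the past at $\sigma<\zeta$, the event $\sigma_0>\sigma+\Delta$ has probability at most $C\varepsilon$, while $\sigma_0<\zeta$ has probability $\mathrm e^{-\theta d}\ge\mathrm e^{-\theta}$. ∎

The next lemma is used in both bounds of Theorem 3.3. Let $f$ be either $f_1(x):=c\mathrm e^{-x}-1$ or $f_2(x):=-x-1/\theta$. For bounded measurable $h$ and $H$ on $\mathbb R_+$, set
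$$h^\sharp_s:=\int_0^\infty g(r)h_{s+r}\mathrm dr,\qquad\beta_s:=\frac1{2\sqrt\pi}\int_0^\infty|\mathrm e^{-r}H_{s+r}-H_s|\,r^{-3/2}\mathrm dr.$$

**Lemma A.3.** *Let $0<\varepsilon\le1/(4\theta)$ and $\alpha:=1/\theta-2\varepsilon$. Assume that $|h|\le\varepsilon$, that $H$ is $\varepsilon$-Lipschitz with $\inf H>0$, and that*
$$|h^\sharp_s|+\beta_s\le\min\big(\varepsilon,\sqrt{2\alpha H_s}\big),\qquad s\ge0.$$
*With $X=x+\xi$, define*
$$\Psi(s,x):=\begin{cases}\mathbb E\big[\int_0^{\sigma_0}\mathrm e^{-r}(f(X_r)-h_{s+r})\mathrm dr+\mathrm e^{-\sigma_0}H_{s+\sigma_0}\big],&x\le0,\\[2pt] \big(\sqrt{H_s}-\theta\sqrt{\alpha/2}\,x\big)_+^2,&x\ge0.\end{cases}$$
*Then $\mathbb E\int_0^\sigma\mathrm e^{-r}(f(X_r)-h_r)\mathrm dr\le\Psi(0,x)$ for every stopping time $\sigma$.*

*Proof.* Let $x=-d\le0$ and $F(d):=\mathbb E\int_0^{\sigma_0}\mathrm e^{-r}f(X_r)\mathrm dr$. A direct computation gives
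$$F(d)=\frac{\theta\psi(-d)+\psi(\theta d)}{\theta+1}\ \text{ for }f_1,\qquad F(d)=\frac{\psi(\theta d)}\theta\ \text{ for }f_2.$$
Since $\psi(-d)\ge d^2/2\ge\psi(\theta d)/\theta^2$, we have $F(d)\ge\psi(\theta d)/\theta$ in both cases.

The function $r\mapsto\theta d\,g(r)-\mathrm e^{-r}\mathbb P(\sigma_0>r)$ is non-negative and has integral $\psi(\theta d)$. The density of $\sigma_0$ is at most $\theta d/(2\sqrt{\pi r^3})$. With $e_s:=|h_s^\sharp|+\beta_s$, it follows that
$$|\Psi(s,-d)-F(d)-H_s|\le\theta d\,e_s+\|h\|_\infty\psi(\theta d).\tag{A.3}$$
For $0\le y<1$,
$$\sup_{t\ge0}(ty-\psi(t))=y+(1-y)\log(1-y)\le\frac{y^2}{2(1-y)}.$$
Hence $\Psi(s,-d)\ge H_s-e_s^2/(2\alpha)\ge0$, and $\Psi\ge0$ everywhere.

Consider $M_t:=\mathrm e^{-t}\Psi(t,X_t)+\int_0^t\mathrm e^{-r}(f(X_r)-h_r)\mathrm dr$. While $X<0$, it is a martingale by the Markov property. While $X>0$, it is a supermartingale, because $\partial_s\Psi\le\varepsilon$, $\theta^{-2}\partial_{xx}\Psi\le\alpha$ and $f-h\le\varepsilon-1/\theta$.

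At the origin, (A.3) and $e_s\le\sqrt{2\alpha H_s}$ give $\frac12(\Psi(s,d)+\Psi(s,-d))\le H_s+O(d^2)$. A passage from $0$ to $\{-d,d\}$ has mean duration $O(d^2)$, and its exit side is independent of its duration. If it starts at time $t$, it therefore increases $M$ by at most $O(d^2)\mathrm e^{-t}$ on average. The expected discounted number of passages is $O(1/d)$, and postponing $\sigma$ to the end of a passage changes the payoff by $O(d^2)$. We conclude by optional stopping, using $\Psi\ge0$ and letting $d\to0$. ∎

**Lemma A.4.** *There are $Q^\star,\gamma^\star\in L^2(\mathbb R_+)$ with $\|\gamma^\star\|_2^2+\Omega^2\|Q^\star\|_2^2=2\mathcal C$, such that:*

*(i) $(Q^\star,\gamma^\star)$ is an $L^2$ limit of pairs $(Q,-g*Q')$, with $Q\in C_c^\infty([0,\infty))$ and $Q(0)=1$;*

*(ii) $\kappa^\star:=\check g*\gamma^\star$ is continuous, $\kappa^\star(0)=2\mathcal C$, and $(\kappa^\star)'=-\Omega^2Q^\star$ on $(0,\infty)$.*

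*Proof.* We use standard facts on Hardy spaces [12]. Let $\Phi$ be the outer function of the right half-plane, positive on the positive axis, with
$$|\Phi(\mathrm i\omega)|^{-2}=1+\frac{\omega^2}{\Omega^2\sqrt{1+\omega^2}}.$$
Then $|\Phi|\le1$. Poisson's formula for $1-\operatorname{Re}\Phi$ and for $-\log|\Phi|$, with monotone convergence, gives
$$\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\Phi}{\omega^2}\mathrm d\omega=\lim_{x\downarrow0}\frac{1-\Phi(x)}x=\frac1\pi\int_{\mathbb R}\frac{-\log|\Phi|}{\omega^2}\mathrm d\omega=\frac{2\mathcal C}{\Omega^2}.$$
Set $\hat Q:=(1-\Phi)/z$ and $\hat\gamma:=\Phi/\sqrt{1+z}$. On the imaginary axis $|\hat\gamma|^2=\Omega^2(1-|\Phi|^2)/\omega^2$, so
$$|\hat\gamma|^2+\Omega^2|\hat Q|^2=2\Omega^2(1-\operatorname{Re}\Phi)/\omega^2.$$
Both functions are in the Smirnov class and have square-integrable boundary values. They are therefore Laplace transforms of some $Q^\star,\gamma^\star\in L^2(\mathbb R_+)$, and Plancherel's identity gives the norm relation.

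Let $Q_n$ have transform $(n\hat Q+1)/(n+z)$. Then $Q_n(0)=1$, and $-Q_n'\in L^2(\mathbb R_+)$ has transform $n\Phi/(n+z)$. Hence $(Q_n,-g*Q_n')\to(Q^\star,\gamma^\star)$. Approximating $Q_n$ in the Sobolev norm proves (i).

The Fourier transform of $\kappa^\star$ is $\Phi/\sqrt{1+\omega^2}$, which is integrable. That of $(\kappa^\star)'+\Omega^2Q^\star$ is the complex conjugate of $\Omega^2\hat Q/\Phi$. As $1/((1+z)\Phi)$ is bounded and analytic, this distribution is carried by $\mathbb R_-$. This gives the derivative in (ii). Integrating by parts,
$$\langle\gamma^\star,-g*Q_n'\rangle=\kappa^\star(0)-\Omega^2\langle Q^\star,Q_n\rangle,$$
and $n\to\infty$ yields $\kappa^\star(0)=2\mathcal C$. ∎

## Appendix B. Proof of Theorem 3.1

*Step 1: the threshold.* Fix a path of $\mu$. The function $m$ is continuous and non-negative, and it is convex and non-increasing in $x$. For $t>0$, it is positive when $A\mathrm e^{-x}>\sup\mu$. It vanishes when $A\mathrm e^{-x}\le c\inf\mu$, by Lemma A.3 with $f_1$, $h=0$ and constant $H\downarrow0$.

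Thus $\ell$ is bounded and lower semi-continuous on $(0,T]$. As the value function is continuous, the first entry into the stopping set is optimal [19, Section 2]. So (3.1) is attained at $\sigma:=\inf\{r:x+\xi_r\ge\ell_{t-r}\}\wedge t$.

*Step 2: the order flow.* Reverse the Brownian paths in time. At time $t$, the $\nu$-density at valuation $x$ of the takers who are alive and have not traded is
$$\mathbb E\int_0^\sigma\mathrm e^{-r}A\mathrm e^{-x-\xi_r}\mathrm dr.$$
By the envelope theorem this equals $-\partial_xm(t,x)$ for almost every $x$. Hence $m(t,x)$ is the mass of waiting takers with valuation above $x$.

The mass above $x$ of all takers with $s\le t<s+\zeta$, whether or not they have traded, is $\mathbb E\int_0^t\mathrm e^{-r}A\mathrm e^{-x-\xi_r}\mathrm dr$. Subtract $m(t,x)$ and let $x\to-\infty$, using the Gaussian decay of $\mathbb P(\sigma<t)$. If $M$ denotes the image of $\nu$ under the trading time on this side, we obtain
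$$\int_{(0,t]}\mathrm e^{-(t-r)}M(\mathrm dr)=\int_0^t\mathrm e^{-(t-r)}\mu_r\mathrm dr,\qquad t\le T.$$
Thus $M(\mathrm dr)=\mu_r\mathrm dr$ for every history.

Lemma A.1(ii) holds, with the same proof, for the market stopped at its $n$-th trading time. It bounds the expected number of trades uniformly in $n$, so the strategy is admissible. It then identifies the intensities as $\mu^a$ and $\mu^b$.

*Step 3: optimality for the takers.* Let $\tau$ be any planned time. For a fixed signal, $\tau$ is a predictable time of the history, so $\delta_\tau$ can be replaced by $\tilde\delta_\tau$ in (2.2). For a fixed history, $\tau$ is a stopping time of the signal. By the strong Markov property, (2.2) therefore equals
$$\mathbb E\Big[\mathbf 1_{\tau<s+\zeta}\sup_{\tau\le r\le(s+\zeta)\wedge T}(V_r-\ell_r)\Big]\le\mathbb E\Big[\sup_{s\le r\le(s+\zeta)\wedge T}(V_r-\ell_r)_+\Big].$$
Equality holds at the first time when $V\ge\ell$. Since $\ell$ is bounded, the integrability requirement holds and $\Upsilon(s,-\infty)=0$. In particular, Lemma A.2(i) is an equality for this equilibrium. ∎

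## Appendix C. Proof of Proposition 3.2

We first estimate the threshold and the regret produced by a given flow. For $u$ vanishing outside $[0,T]$, let
$$\bar u:=g*u,\qquad\Gamma_t:=\sup_{s>0}s^{-1/8}|\bar u_t-\bar u_{t-s}|.$$
By (A.1), $\Gamma_t\le C\|u\|_\infty$.

**Lemma C.1.** *Let $\varepsilon$ be small enough, depending only on $\theta$, and let $|u|\le\varepsilon$ be deterministic. Let $\ell=\ell^\star+y$ be the threshold for $\mu=\lambda(1+u)$. Then*
$$|y_t+\bar u_t|\le C\big(\varepsilon^{4/3}+\mathrm e^{-t/C}\big).$$
*Moreover, the total regret on this side is at most*
$$(1+C\varepsilon)\frac\lambda2\int_0^T\bar u_t^2\mathrm dt+\frac{C\lambda}\varepsilon\int_0^T\Gamma_t^{8/3}\mathrm dt+C\lambda.$$

*Proof.* Fix $t$ and set $z:=-\log(1+\bar u_t)$.

*Step 1: lower bound on the threshold.* In the definition of $m(t,\ell^\star+x)/\lambda$, use the time $\sigma_d\wedge t$, where $\sigma_d$ is the hitting time of $d>0$ by $\xi$. As $d\to0$,
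$$\mathbb E\int_0^{\sigma_d}\mathrm e^{-r}c\,\mathrm e^{-\xi_r}\mathrm dr=\theta d+o(d),\qquad\mathbb E\int_0^{\sigma_d\wedge t}\mathrm e^{-r}(1+u_{t-r})\mathrm dr\le\theta d(1+\bar u_t).$$
By Girsanov's theorem, $\mathbb E[\mathrm e^{-\xi_r};\sigma_d>r]\le Cd\,\mathrm e^{r/\theta^2}$ for $r\ge1$. So for $t\ge1$, truncating the first integral at $t$ removes at most $Cd\,\mathrm e^{-t/C}$. It follows that $m(t,\ell^\star+x)>0$ whenever $\mathrm e^{-x}(1-C\mathrm e^{-t/C})>1+\bar u_t$. Since $y$ is bounded, we get for all $t$
$$y_t\ge z-C\mathrm e^{-t/C}.\tag{C.1}$$

*Step 2: upper bound on the threshold.* Let $h_r:=(u_{t-r}-\bar u_t)/(1+\bar u_t)$. Then
$$m(t,\ell^\star+z+x)\le\lambda\mathrm e^{-z}\sup_\sigma\mathbb E\int_0^\sigma\mathrm e^{-r}\big(f_1(x+\xi_r)-h_r\big)\mathrm dr,\qquad h_s^\sharp=\frac{\bar u_{t-s}-\bar u_t}{1+\bar u_t}.$$
For a small constant $\iota>0$, set
$$w:=\iota^{-1/6}\Gamma_t^{4/3},\qquad w_s:=\min\big\{(w^8+\iota w^6s)^{1/8},2\varepsilon\big\},\qquad H_s:=9\theta w_s^2.$$
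If $\Gamma_t=0$, take $w>0$ and let it tend to zero at the end.

For small $\varepsilon$ we have $w_0=w$ and $|h^\sharp_s|\le2w_s$. The function $H$ is concave, non-decreasing and $C\iota$-Lipschitz. By concavity,
$$\beta_s\le C\int_0^\infty(H_r-H_0)r^{-3/2}\mathrm dr+H_s\le C\sqrt\iota\,w+H_s\le w_s,$$
once $\iota$ and then $\varepsilon$ are chosen small.

Lemma A.3 now applies with its parameter equal to $1/(4\theta)$, for which $\sqrt{2\alpha H_s}=3w_s$. Together with (A.3), it gives
$$y_t\le z+Cw,\qquad m(t,\ell^\star)\le(1+C\varepsilon)\frac{\lambda\theta}2z_+^2+C\lambda(w^2+w|z|).\tag{C.2}$$
The first claim follows from (C.1) and (C.2).

*Step 3: the regret.* We integrate (A.2) over the takers, in calendar time.

The term in $D$ contributes only when $y_t<0$. Among the trades at such a time, a flow $c\lambda$ consists of newcomers with $X>0$, for whom $D=0$. The remaining flow is $\lambda(1/\theta+u_t)$ and has $D\le\theta(y_t)_-^2/2$. By (C.1), this contributes at most $(1+C\varepsilon)\lambda z_-^2/2+C\lambda\mathrm e^{-t/C}$ per unit of time.

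The integral term contributes at most $((y_t)_++1/\theta)\,m(t,\ell^\star)$ per unit of time before $T$, which we bound by (C.2). After $T$, it contributes the integral of $U$ against the density of waiting takers at $T$. That density is at most $C\lambda\mathrm e^{-x}$, so this part is at most $C\lambda$.

We conclude using $|z|\le(1+C\varepsilon)|\bar u_t|$ and $w|z|\le\varepsilon z^2+w^2/\varepsilon$. ∎

*Proof of Proposition 3.2.* By Lemma C.1, up to the stated errors we may replace $\ell$ by $\ell^\star-\bar u$ in (3.2) and remove the truncation at $T$.

Let $\varrho$ be the almost surely unique time at which $\xi$ reaches its maximum on $[0,\zeta]$. Then $\mathbb E\xi_\varrho=1/\theta$, and $\varrho$ has density $g$ by the arcsine law. By (A.1),
$$0\le\sup_{r\le\zeta}(\xi_r+\bar u_{t+r})-\xi_\varrho-\bar u_{t+\varrho}\le\sup_{r\le\zeta}\big(\xi_r-\xi_\varrho+C\varepsilon\min(1,|r-\varrho|^{1/2})\big).$$
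Divided by $\varepsilon$, the right-hand side is bounded and tends to zero almost surely. Hence $\tilde\delta_t=1-(\check g*g*u)_t$ up to the stated errors. Finally, $\check g*g=K_0(|\cdot|)/\pi$, and we condition on $\mathcal F_{t-}$. ∎

## Appendix D. Proof of Theorem 3.3: the upper bound

Splitting (3.3) at $\omega=\Omega^2$ gives $\mathcal C=\frac1{2\pi}\log\Omega^2+O(1)$ as $\Omega\to\infty$. Moreover, $\mathcal C$ is positive and continuous in $\Omega$. Passing to subsequences, it suffices, here and in Appendix E, to treat the cases $\Omega\to\infty$ and $\Omega\to\Omega_0\in(0,\infty)$.

We apply Theorem 3.1 with $\mu^a=\lambda(1+u)$ and $\mu^b=\lambda(1-u)$, where $|u|\le\varepsilon$. The process $W_t:=q_t+2\lambda\int_0^tu_r\mathrm dr$ is a martingale with jumps $\pm1$ and $\langle W\rangle_t=2\lambda t$. By Lemma A.1(ii), Lemma C.1 can be applied history by history. With the equality in Lemma A.2(i), we get
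$$2\lambda T-J\le\mathbb E\int_0^T\Big((1+C\varepsilon)\lambda\bar u_t^2+\phi q_t^2+\frac{C\lambda}\varepsilon\Gamma_t^{8/3}\Big)\mathrm dt+C\lambda.\tag{D.1}$$

*Step 1: the case $\Omega\to\infty$.* Let $\bar\phi$ be an upper bound for $\phi$. Set
$$\varepsilon':=\varepsilon\sqrt{\phi/\bar\phi},\qquad n:=\lambda\varepsilon'^2,\qquad u_t:=\varepsilon'\operatorname{sgn}q_{t-}.$$
The birth and death chain $|q|$ starts from $0$, so it is dominated by its stationary law. That law has a geometric tail of ratio $(1-\varepsilon')/(1+\varepsilon')$. Hence $\|q_t\|_{10}\le C/\varepsilon'$ and $\phi\,\mathbb Eq_t^2\le C\bar\phi/\varepsilon^2$.

Let $g_n:=g\wedge\sqrt n$. It has total variation $2\sqrt n$, and
$$\|g-g_n\|_1\le\frac C{\sqrt n},\qquad\|g_n\|_2^2=\frac{\log n}\pi+O(1),\qquad\|g_n-g_n(\cdot-s)\|_2^2\le C\log(2+ns).$$
Write $2\lambda u\,\mathrm dt=\mathrm dW-\mathrm dq$ and integrate the term in $\mathrm dq$ by parts. This gives
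$$\Big\|\bar u_t-\frac1{2\lambda}(g_n*\mathrm dW)_t\Big\|_{10}\le C\lambda^{-1/2}.$$
Consequently $\lambda\,\mathbb E\bar u_t^2\le(1+o(1))\log n/(2\pi)$, uniformly in $t$.

The Burkholder–Rosenthal inequality $\|\int f\mathrm dW\|_{10}\le C(\sqrt\lambda\|f\|_2+\|f\|_\infty)$ also yields
$$\|\bar u_t-\bar u_{t-j/n}\|_{10}\le C\sqrt{\log(2+j)/\lambda},\qquad j\ge1.$$
By (A.1), $\bar u$ varies by at most $C\sqrt{ns/\lambda}$ over an interval of length $s\le1/n$. As $\sum_jj^{-5/4}\log^5(2+j)<\infty$, we obtain $\|\Gamma_t\|_{10}\le Cn^{1/8}\lambda^{-1/2}$. Since $n\le\lambda$, this gives $\lambda\,\mathbb E\Gamma_t^{8/3}\le C$.

Finally $\log n\sim\log\Omega^2$, so (D.1) gives $\limsup_T\mathcal R_T\le(1+C\varepsilon+o(1))\mathcal C$, and $\varepsilon$ is arbitrary. Taking $\bar\phi=\phi$ proves the last two statements of Corollary 3.4.

*Step 2: the case $\Omega\to\Omega_0$.* Fix $Q$ as in Lemma A.4(i), and let $L:=\log\lambda$ and $B:=L\sqrt\lambda$.

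Split $W=W^1+W^2$ as follows. On each interval $(j,j+1]$, the increments of $W$ go to $W^1$ until $|W_t-W_j|$ first reaches $B$, and to $W^2$ afterwards. Define
$$Y_t=W^2_t-\int_0^t[Y_r]_B\mathrm dr,\qquad2\lambda u_t=-\int_{(0,t)}Q'(t-r)\mathrm dW_r^1+[Y_{t-}]_B.$$
Between trades and switching times, these are Lipschitz Volterra equations. They therefore define $u$ as a predictable function of the history. (We set $u=0$ after simultaneous trades, which have probability zero.)

Integrating by parts on each unit interval gives $|u|\le CL/\sqrt\lambda$. Hence $\lambda\Gamma_t^{8/3}\to0$ uniformly. Moreover,
$$q=Q*\mathrm dW^1+Y,\qquad2\lambda\bar u=-(g*Q')*\mathrm dW^1+g*[Y]_B.\tag{D.2}$$

By Doob's inequality, $\mathbb E\langle W^2\rangle_T\le C\lambda T/L^2$. Itô's formula for $Y^2$ and $Y^4$ then gives
$$\mathbb E\int_0^TY[Y]_B\mathrm dt\le\frac{C\lambda T}{L^2},\qquad\mathbb E\int_0^TY^3[Y]_B\mathrm dt\le C\lambda\,\mathbb E\int_0^T(Y^2+1)\mathrm dt.$$
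Since $Y^2\le Y[Y]_B+B^{-2}Y^3[Y]_B$, we obtain $T^{-1}\mathbb E\int_0^TY^2\mathrm dt=o(\lambda)$, uniformly in $T$.

By (D.1), (D.2) and Itô's isometry,
$$\limsup_{T\to\infty}\mathcal R_T\le\frac{1+C\varepsilon}2\|g*Q'\|_2^2+\frac{\Omega_0^2}2\|Q\|_2^2+o(1).$$
We conclude by letting $\varepsilon\to0$ and using Lemma A.4(i). ∎

## Appendix E. Proof of Theorem 3.3: the lower bound

We charge each taker a fictitious price, built from the trades that the other takers would make at the constant threshold $\ell^\star$. Steps 1 to 4 apply to every mechanism.

*Step 1: the fictitious price.* Fix a smooth probability density $\chi$ supported in $[-1,0]$. For $n\ge1$, let $\chi_n:=n\chi(n\,\cdot)$ and $G:=\check g*\chi_n$. By (A.1) and Plancherel's identity,
$$\|G'\|_1+\|G\|_\infty\le C\sqrt n,\qquad\|G'\|_2\le Cn,\qquad\|G\|_2^2=\frac{\log n}\pi+O(1).$$
We choose $L$, $n$ and a kernel $\gamma$ as follows.

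- If $\Omega\to\infty$, let $L:=\log\Omega^2$, $n:=\Omega^2/L^5$ and $\gamma:=\check G$.
- If $\Omega\to\Omega_0$, let $L:=\log\lambda$, fix $n$, and fix a bounded $\gamma$ with compact support.

In both cases,
$$L\to\infty,\quad L=O(\log\lambda),\quad L^4n=o(\lambda),\quad\|\gamma\|_2^2=O(L),\quad\|\gamma\|_\infty=o(\sqrt\lambda).$$
As $L\ge\mathcal C$ eventually, we may restrict attention to mechanisms with $2\lambda T-J\le LT$. By Lemma A.2(i), these satisfy $\mathsf R+\phi\,\mathbb E\int_0^Tq_t^2\mathrm dt\le LT$. Below, $o(\cdot)$ refers to $A\to\infty$ and is uniform in $T$ and in the mechanism.

Extend $\Pi$ to all arrival times in $\mathbb R$ by adding independent takers who never trade. Let $\tau^0_i$ be the first time at which $i$'s valuation is at least $\ell^\star$, with $\tau_i^0=\infty$ if he leaves before. On each side, the finite $\tau_i^0$ form a stationary Poisson process of rate $\lambda$. With $B:=L/\sqrt\lambda$, define
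$$Z_t:=\frac1{2\lambda}\sum_{\tau^0_i<\infty}\varsigma_i\gamma(t-\tau_i^0),\qquad y:=\chi_n*[Z]_B,\qquad p:=\check g*y=G*[Z]_B,\qquad\kappa:=G*\gamma.$$
The three processes are stationary and centred, and $\mathbb Ey_t^2\le\mathbb EZ_t^2=\|\gamma\|_2^2/(2\lambda)$.

Let $Z^{(i)}$ and $p^{(i)}$ be computed without taker $i$, and set $I_i:=\varsigma_i(p-p^{(i)})$. Then
$$\sum_{\rm trades}(V_{\tau_i}-1)=\sum_{\rm trades}\big(V_{\tau_i}-1-\varsigma_ip^{(i)}_{\tau_i}\big)-\sum_{\rm trades}I_i(\tau_i)+\sum_{\rm trades}\varsigma_ip_{\tau_i}.\tag{E.1}$$

*Step 2: the first sum.* By Mecke's formula, $p^{(i)}$ has the law of $p$ and is independent of $i$'s own data. Consider a buyer arriving at $s$ with $X_0=x$, and condition on the other takers and on $S$. Sellers are symmetric. By Itô's formula, his contribution is
$$x+\frac1\theta-p_s+\mathbb E\int_0^\sigma\mathrm e^{-r}\big(f_2(X_r)-h_{s+r}\big)\mathrm dr,\qquad h:=p'-p.$$
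Since $g*g(t)=\mathrm e^{-t}$ for $t>0$, we have $h^\sharp=-y$.

Fix $\varepsilon$ and $\alpha$ as in Lemma A.3, and let
$$H_t:=\frac{(1+\varepsilon)y_t^2+\varepsilon/\lambda}{2\alpha}.$$
We have the deterministic bounds
$$|h|\le CB\sqrt n\to0,\qquad|H'|\le CB^2n\to0,\qquad\beta\le CB^2\sqrt n=o(\lambda^{-1/2}).$$
Thus $(|y|+\beta)^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)\beta^2\le2\alpha H$ for large $A$, and Lemma A.3 applies.

For $x\le0$, it bounds the contribution by $\mathbb E[\mathrm e^{-\sigma_0}(1/\theta-p_{s+\sigma_0}+H_{s+\sigma_0})]$. Averaged over the other takers, this is $U(x)+\mathrm e^{\theta x}\mathbb EH_0$. For $x>0$, the averaged bound is $U(x)+\mathbb E\Psi(s,x)$, and $\lambda\int_0^\infty\Psi(s,x)\mathrm dx\le C\lambda B^3\to0$.

We integrate against $c\lambda\mathrm e^{-x}\mathrm dx\,\mathrm ds$, using $\int_{-\infty}^0c\lambda\mathrm e^{(\theta-1)x}\mathrm dx=\lambda/\theta$, and add the two sides. As $\varepsilon$ is arbitrary, the first sum in (E.1) has expectation at most
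$$T\Big(2\lambda+\tfrac12\|\gamma\|_2^2+o(1+\|\gamma\|_2^2)\Big).$$

*Step 3: the second sum.* If $\tau_i^0=\infty$, then $I_i=0$. Otherwise,
$$2\lambda I_i(t)=\int G(t-r)\gamma(r-\tau_i^0)\vartheta_i(r)\mathrm dr,$$
where $\vartheta_i\in[0,1]$, and $\vartheta_i(r)=1$ whenever $|Z^{(i)}_r|\le B/2$. Hence $2\lambda I_i$ is bounded by $\|G\|_2\|\gamma\|_2$ and is $Cn\|\gamma\|_2$-Lipschitz.

By Chebyshev's inequality, $\mathbb P(|Z_r|>B/2)\le2\|\gamma\|_2^2/L^2\to0$. On average, $2\lambda T$ takers arrive in $(0,T]$ and have $\tau_i^0<\infty$. By Mecke's formula, the expected sum of $I_i(\tau_i^0)$ over these takers is $T(\kappa(0)+o(\|G\|_2\|\gamma\|_2))$.

Apply Lemma A.2(ii) with $\Delta:=1/(nL)$. For each fixed $\varepsilon$, the expected number of displaced takers is at most $C\varepsilon\lambda T+CL^2nT/\varepsilon^2$. It is therefore $o(\lambda)T$. Each of the others trades, with $|I_i(\tau_i)-I_i(\tau_i^0)|\le C\|\gamma\|_2/(\lambda L)$. Consequently,
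$$\mathbb E\sum_{\rm trades}I_i(\tau_i)=T\big(\kappa(0)+o(1+\|\gamma\|_2^2)\big).$$

*Step 4: the third sum, and the case $\Omega\to\infty$.* The third sum equals $\int_0^Tq_tp_t'\mathrm dt-q_Tp_T$, and $|p_T|\le B$.

To bound $\mathbb E|q_T|$, let $M>1$. A trade with $X<-M$ has $D\ge M-1$, so the expected number of such trades is at most $LT/(M-1)$. By (2.1), the expected number of takers who are alive with $X\ge-M$ at some time in $[T-1,T]$ is at most $C\lambda\mathrm e^M$. Also $\int_{T-1}^T\mathbb E|q_t|\mathrm dt\le\sqrt{LT/\phi}$. Thus
$$\mathbb E|q_T|\le\sqrt{LT/\phi}+C\lambda\mathrm e^M+LT/(M-1).$$
For fixed $A$, it follows that $\mathbb E|q_T|/T\to0$ as $T\to\infty$, uniformly over the mechanisms considered.

Combining Lemma A.2(i) with (E.1) and Steps 2 and 3, we obtain, up to a term vanishing as $T\to\infty$,
$$2\lambda-\frac JT\ge\kappa(0)-\frac12\|\gamma\|_2^2+\frac1T\mathbb E\int_0^T(\phi q_t^2-q_tp'_t)\mathrm dt-o(1+\|\gamma\|_2^2).\tag{E.2}$$

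Suppose that $\Omega\to\infty$. Then $\kappa(0)=\|\gamma\|_2^2\sim\pi^{-1}\log\Omega^2$. Moreover,
$$\mathbb E[\phi q_t^2-q_tp'_t]\ge-\frac{\mathbb E(p_t')^2}{4\phi}\ge-\frac{\|G'\|_1^2\,\mathbb EZ_t^2}{4\phi}\ge-\frac{CnL}{\Omega^2}\longrightarrow0.$$
Hence $\liminf_T\mathcal R_T^{\rm mech}\ge(1-o(1))\mathcal C$. With Appendix D and $\mathcal R_T^{\rm mech}\le\mathcal R_T$, this proves (ii), part (i) in this case, and Corollary 3.4.

*Step 5: the case $\Omega\to\Omega_0$.* We now consider an equilibrium. Since $\mathbb EZ_t^4=O(\lambda^{-2})$, we have $\|Z_t-[Z_t]_B\|_2=o(\lambda^{-1/2})$. Thus $p_t'=F_t+o(\lambda^{-1/2})$ in $L^2$, where
$$F_t:=\frac1{2\lambda}\sum_{\tau_i^0<\infty}\varsigma_i\kappa'(t-\tau_i^0).$$
The inventory $q_t$ is $\mathcal G_t$-measurable and $1/\phi=O(\lambda)$. Therefore
$$\mathbb E[\phi q_t^2-q_tp'_t]\ge-\frac1{4\phi}\mathbb E\big[\mathbb E[F_t|\mathcal G_t]^2\big]-o(1).$$

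The variable $F_t$ is a centred Poisson sum. By Lemma A.1(i), its conditional variance comes exactly from the takers who have not traded. Subtracting this from the total variance leaves
$$\mathbb E\big[\mathbb E[F_t|\mathcal G_t]^2\big]=\frac1{4\lambda^2}\mathbb E\sum_{i\in\Pi_t,\ \tau_i^0<\infty}\kappa'(t-\tau_i^0)^2.$$
We integrate in $t$. A taker who is not displaced contributes at most $\int_{-\Delta}^\infty(\kappa')^2$ to the sum, and $\Delta\to0$. The displaced takers number $o(\lambda)T$ on average, and each contributes at most $\|\kappa'\|_2^2$. By (E.2),
$$\liminf_{T\to\infty}\mathcal R_T\ge\kappa(0)-\frac12\|\gamma\|_2^2-\frac1{2\Omega_0^2}\int_0^\infty\kappa'(t)^2\mathrm dt-o(1).$$

Take $\gamma^\star$ from Lemma A.4 at $\Omega_0$, and let $\gamma\to\gamma^\star$ in $L^2$. Then $\kappa\to\chi_n*\kappa^\star$ in the Sobolev norm. Next let $n\to\infty$. Because $\chi_n$ is supported in $\mathbb R_-$, the derivative of $\chi_n*\kappa^\star$ converges to $-\Omega_0^2Q^\star$ in $L^2(\mathbb R_+)$. The lower bound therefore tends to
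$$\kappa^\star(0)-\frac12\|\gamma^\star\|_2^2-\frac{\Omega_0^2}2\|Q^\star\|_2^2=\mathcal C.$$
This completes the proof of Theorem 3.3. ∎
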